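# Algebraic $\Sigma_k$-assignment problems over general ordered semirings require exhaustive search

Claude

*Autonomous unpublished manuscript*

For $2\le k\le n-1$, a deterministic algorithm which solves the $n\times n$ algebraic $\Sigma_k$-assignment problem in every ordered semiring, by means of semiring operations and comparisons, needs $n!-1$ comparisons in the worst case. This bound is exact. A bound of order $n!$ persists when randomization is allowed and linear assignment problems are solved at a cost proportional to their number of entries.

## 1. Introduction

Burkard, Hahn and Zimmermann [2] showed that the sum and bottleneck assignment problems are cases of one linear problem in an ordered semigroup. Under a divisibility axiom this problem is polynomially solvable (cf. [4], [15]).

Grygiel [5] brought the sum of the $k$ largest costs into this theory by passing to ordered semirings. The objective is then the semiring sum of all products of $k$ assigned entries. For semirings whose addition is $\max$ and whose multiplication has suitable division and cancellation properties, the problem is reduced in [5] to $n^2$ linear ones and solved in $O(n^5)$ steps. Related reductions for real costs are given in [13] and [14].

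This paper asks how much of that result survives under the semiring axioms alone. For $2\le k\le n-1$ we prove the following.

1. Every ranking of the $n!$ assignments is induced by the $\Sigma_k$-objective of a matrix over some ordered semiring.
2. A deterministic algorithm for all ordered semirings, which accesses the costs only through the two operations and comparisons, needs exactly $n!-1$ comparisons in the worst case.
3. If such an algorithm may also use randomization and call a solver for linear assignment problems, then its comparisons and the entries of those problems still number $\Omega(n!)$ in total.
4. For each fixed $k\ge2$ there is a single semiring with polynomial-time operations in which, under the Strong Exponential Time Hypothesis, the factor $n!$ in the running time cannot be replaced by $(n!)^{1-\delta}$.

In our semirings addition is neither $\max$ nor cancellative, so there is no conflict with the theorem of [5]. Both features are needed for a factorial comparison bound at fixed $k$. Cancellation fails only slightly: in the semirings used for results 2–4, every equation $a\oplus x=b$ or $a\otimes x=b$ has at most two solutions.

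The closest published lower bounds known to us are singly exponential and concern other models. Jerrum and Snir [10] bound the size of semiring computations of the permanent without branching. Ollivier [12] notes that Jacobi's assignment algorithm needs subtraction, and that exponential complexity is unavoidable if the order is only partial. Here the order is linear, and an algorithm may branch on comparisons between arbitrary expressions in the entries. The difficulty is to keep all these expressions from revealing the optimum.

Two ingredients are borrowed. The idea of breaking the ties of an additive order in a non-additive way goes back to Kraft, Pratt and Seidenberg [11]. Hiding an exceptional solution is a standard method for oracle lower bounds (e.g. [9]).

Section 2 fixes the model and collects upper bounds. Section 3 constructs the semirings, and section 4 proves the unconditional lower bounds. Section 5 treats running time and ends with a numerical example.

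## 2. Assignment problems and comparisons

DEFINITION 1 (cf. [5]). An *ordered semiring* $(S,\oplus,\otimes,\le)$ is a linearly ordered set with two associative and commutative operations such that $\otimes$ distributes over $\oplus$, and
$$a\le b\quad\Longrightarrow\quad a\oplus c\le b\oplus c,\qquad a\otimes c\le b\otimes c .$$

Let $I=\{1,\dots,n\}$, let $\Pi$ be the set of permutations of $I$, and let $A=[a_{ij}]$ be an $n\times n$ matrix over $S$. The algebraic $\Sigma_k$-assignment problem is

$$\text{(SAP)}\qquad \min_{\pi\in\Pi}F_A(\pi),\qquad F_A(\pi)=\bigoplus_{\substack{J\subset I\\ |J|=k}}\ \bigotimes_{i\in J}a_{i\pi(i)} .$$

The cases $k=1$ and $k=n$ are the *linear assignment problems* (LAP) for $\oplus$ and for $\otimes$ respectively.

DEFINITION 2. An *algebraic algorithm* starts with the entries of $A$ and with the multiplicative unit, if there is one. It may apply $\oplus$ or $\otimes$ to two elements already obtained. It may also compare two such elements and learn which of $<,=,>$ holds. It has no other access to $S$. Only comparisons are counted, and all other computation is free.

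The following consequences of known methods show where a factorial bound is impossible.

PROPOSITION 1. *(SAP) can be solved with*

(a) *$n!-1$ comparisons in all cases;*

(b) *fewer than $n2^{n-1}$ comparisons if $k=1$ or $k=n$;*

(c) *$O(kn^32^n)$ comparisons if $\oplus=\max$;*

(d) *an expected number of $n^{2k+O(1)}$ comparisons, by a randomized algorithm, if $\oplus$ is cancellative.*

Proof. Exhaustive search gives (a).

For (b) use dynamic programming over subsets, as in [6]. For each $K\subset I$, compute the least cost of assigning the first $|K|$ rows to the columns in $K$. By monotonicity, this is the minimum of $|K|$ expressions formed from the results for smaller sets.

For (c), sort the cells by their entries and mark the $t$ largest, for $t=1,\dots,n^2$ in turn. Every permutation uses exactly $k$ marked cells for some $t$, and its value is then the product of their entries. For each $t$ apply the preceding recursion to this product, with the number of marked cells used as an additional index.

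For (d) we use Theorem 1.1 of [3]. If a set $U$ carries unknown real weights, a lightest member of a given family $\mathcal F\subset2^U$ can be found with an expected number $O(|U|\log^2|U|\log|\mathcal F|)$ of comparisons between members of $\mathcal F$. Let $U$ be the set of matchings of size $k$, so that $|U|\le n^{2k}$. Weight each matching by the product of its entries, and represent a permutation by the set of such matchings that it contains.

These weights lie in the ordered group of differences of $(S,\oplus)$. A finite homogeneous system of integer linear equations and strict inequalities which is solvable in an ordered abelian group is also solvable in the reals, by the theorem of the alternative. So some real weights give the same answers to all comparisons between permutations, and the cited theorem applies. ∎

## 3. Construction of the semirings

From now on $2\le k\le n-1$. We first find a cancellative structure in which all assignments tie, and then show that these ties can be broken arbitrarily.

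Let $e_\ell$ be the elementary symmetric polynomial of degree $\ell$, with $e_0=1$. For indeterminates $y_1,\dots,y_n$ write $\partial_i=\partial/\partial y_i$ and
$$g_i=\partial_i e_k(y_1,\dots,y_n)=e_{k-1}(y_j:\ j\ne i).$$
We shall use the following observation twice.

$(*)$ *If $U$ is a nonempty proper subset of $I\setminus\{i\}$, then $|J\cap U|$ is not constant over the $(k-1)$-subsets $J$ of $I\setminus\{i\}$.*

Indeed, choose $j\in U$ and $j'\notin U\cup\{i\}$. Since $1\le k-1\le n-2$, some $J$ contains $j$ but not $j'$, and we may exchange them.

The factors of a homogeneous multilinear polynomial are homogeneous and have disjoint sets of variables. Hence $(*)$ shows that every $g_i$ is irreducible.

Fix a vector $r=(r_1,\dots,r_n)$ of positive integers with the following property.

(G) *No nonzero integer polynomial of degree at most $2k$, with coefficients of absolute value at most $4^k$, vanishes at $r$.*

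An explicit choice is
$$r_i=(4^k+1)^{s_i},\qquad s_i=\sum_{t=0}^{2k}i^tM^t,\qquad M=2kn^{2k}+1. \tag{1}$$
The base-$M$ digits of a sum of at most $2k$ numbers $s_i$, with repetitions allowed, are the power sums of the indices used. By Newton's identities they determine the multiset of indices. Distinct monomials of degree at most $2k$ therefore become distinct powers of $4^k+1$. In a polynomial as in (G), the term with the highest power outweighs all the others together.

Let $R=\mathbb Q\times\mathbb Q^n$ be the ring with componentwise addition and
$$(a;u)(b;w)=(ab;\ aw+bu).$$
Order it lexicographically. Adding any element preserves strict inequalities. So does multiplying by an element $(b;w)$ with $b>0$: if $(a;u)>0$, then either $ab>0$, or $a=0$ and the product is $(0;bu)>0$.

Let $P$ be the semiring of nonzero polynomials with nonnegative integer coefficients in variables $x_{ij}$, $i,j\in I$. Let $u_j$ be the $j$-th unit vector of $\mathbb Q^n$. Define a homomorphism $v:P\to R$ by $v(1)=(1;0)$ and
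$$v(x_{ij})=\Bigl(r_i;\ \frac{u_j}{g_i(r)}\Bigr). \tag{2}$$
The first coordinate of $v(q)$ is always positive. Thus, for all $p,p',q\in P$,
$$v(p)<v(p')\quad\Longrightarrow\quad v(p+q)<v(p'+q),\qquad v(pq)<v(p'q). \tag{3}$$

Put $x_\pi=(x_{1\pi(1)},\dots,x_{n\pi(n)})$ and $E_\pi=e_k(x_\pi)$. Write $p\preceq q$ if $q-p$ has nonnegative coefficients.

DEFINITION 3. A polynomial $p\in P$ is *admissible* if $p\preceq e_\ell(x_\pi)$ for some $\pi\in\Pi$ and $0\le\ell\le k$. It is *critical for $\pi$* if $p\preceq E_\pi$ and, for some row $i$, it contains all monomials of $E_\pi$ divisible by $x_{i\pi(i)}$.

Since $k\ge2$, a polynomial critical for $\pi$ involves all $n$ variables of $x_\pi$. It therefore determines $\pi$.

Summands of admissible polynomials are admissible, and so are their factors. For if $pq\preceq e_\ell(x_\pi)$ and $\mu$ is a monomial of $q$, then $p\mu\preceq e_\ell(x_\pi)$, whence $p\preceq e_{\ell-\deg\mu}(x_\pi)$.

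An admissible polynomial has the form $p=f(x_\pi)$, where $f(y)$ is a sum of distinct multilinear monomials of degree $\ell$. From (2) we obtain
$$v(p)=\Bigl(f(r);\ \sum_{i\in I}\rho_i\,u_{\pi(i)}\Bigr),\qquad \rho_i=\frac{\partial_if(r)}{g_i(r)} . \tag{4}$$
In particular, all assignments tie:
$$v(E_\pi)=(e_k(r);1,\dots,1)\qquad\text{for every }\pi\in\Pi. \tag{5}$$
The next proposition says that every tie between admissible polynomials arises from (5) by deleting common monomials.

PROPOSITION 2. *Let $p\preceq e_\ell(x_\pi)$ and $p'\preceq e_{\ell'}(x_\sigma)$ be distinct elements of $P$, with $\ell,\ell'\le k$ and $v(p)=v(p')$. Then $p$ is critical for $\pi$, $p'$ is critical for $\sigma$, and*
$$E_\pi-p=E_\sigma-p'. \tag{6}$$

Proof. Write $p=f(x_\pi)$ and $p'=f'(x_\sigma)$. The first coordinates give $f(r)=f'(r)$, so $f=f'$ by (G).

Let $i$ be any row such that $y_i$ occurs in $f$ and $\pi(i)\ne\sigma(i)$. Such a row exists because $p\ne p'$. Put $j=\sigma^{-1}(\pi(i))$, so that $j\ne i$. Comparing the coefficients of $u_{\pi(i)}$ in (4) gives $\rho_i=\rho_j$. Hence the polynomial
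$$(\partial_if)\,g_j-(\partial_jf)\,g_i$$
vanishes at $r$. Its degree is at most $2k$. Its coefficients have absolute value at most $4^k$, since a monomial of degree at most $2k$ has at most $4^k$ monomial divisors. By (G), it is the zero polynomial.

The irreducible polynomial $g_i$ does not divide $g_j$, because $y_j$ occurs in $g_i$ and not in $g_j$. So $g_i$ divides $\partial_if$. The latter is nonzero, has degree at most $k-1$, and has coefficients $0$ and $1$. Consequently $\partial_if=g_i$. This means that $\ell=k$ and that $f$ contains every monomial of $e_k$ divisible by $y_i$. Thus $p$ and $p'$ are critical.

In particular, all the variables occur in $f$. The argument therefore applies to every row $i$ with $\pi(i)\ne\sigma(i)$. So $e_k-f$ involves only rows on which $\pi$ and $\sigma$ agree, and (6) follows. ∎

Now let $h:\Pi\to[0,1]$ be an arbitrary function. Define the *tag* of $p\in P$ by
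$$t(p)=\begin{cases}0&\text{if $p$ is admissible and not critical,}\\ h(\pi)&\text{if $p$ is critical for $\pi$,}\\ 1&\text{if $p$ is not admissible.}\end{cases}$$
Put $[p]=(v(p),t(p))$ and order these pairs lexicographically.

PROPOSITION 3. *If $[p]\le[p']$, then $[p+q]\le[p'+q]$ and $[pq]\le[p'q]$ for all $q\in P$.*

Proof. By (3) we may assume that $v(p)=v(p')$, $t(p)\le t(p')$ and $p\ne p'$. Let $\circ$ denote either operation. We must show that $t(p\circ q)\le t(p'\circ q)$, so we may also assume $t(p'\circ q)<1$. Then $p'\circ q$ is admissible, and hence so is $p'$.

If $p'$ were not critical, then $t(p)=t(p')=0$. So $p$ would be admissible too, contrary to Proposition 2. Thus $p'$ is critical for some $\sigma$.

Suppose that $\circ$ is multiplication. The polynomial $p'$ already has degree $k$, and $p'q$ is admissible. This forces $q=1$, and there is nothing to prove.

Suppose that $\circ$ is addition. The admissible polynomial $p'+q$ contains $p'$, so it is critical for $\sigma$. Hence
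$$t(p)\le t(p')=t(p'+q)<1,$$
and $p$ is admissible. By Proposition 2, $p$ is critical for some $\pi$, and
$$q\preceq E_\sigma-p'=E_\pi-p .$$
Therefore $p+q$ is critical for $\pi$, and $t(p+q)=t(p)\le t(p'+q)$. ∎

Applying Proposition 3 in both directions shows that the operations
$$[p]\oplus[q]=[p+q],\qquad [p]\otimes[q]=[pq]$$
are well defined on $S_h=\{[p]:p\in P\}$. They are monotone, and they inherit the semiring laws from $P$. The multiplicative unit is $[1]$.

For $a_{ij}=[x_{ij}]$, formula (5) gives
$$F_A(\pi)=[E_\pi]=\bigl((e_k(r);1,\dots,1),\ h(\pi)\bigr).$$
Moreover, by (3), an equation $a\oplus[p]=b$ or $a\otimes[p]=b$ determines $v(p)$, so only the tag can vary. This proves our first result.

THEOREM 1. *Let $2\le k\le n-1$ and let $h:\Pi\to[0,1]$ be arbitrary. Then $S_h$ is an ordered semiring, and the matrix $A$ with entries $[x_{ij}]$ satisfies*
$$F_A(\pi)\le F_A(\sigma)\iff h(\pi)\le h(\sigma)\qquad(\pi,\sigma\in\Pi).$$
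*If $h$ takes only the values $0$ and $1$, every equation $a\oplus x=b$ or $a\otimes x=b$ has at most two solutions in $S_h$.*

## 4. Lower bounds

Run an algebraic algorithm on the matrix of Theorem 1. Every element it computes is $[p]$ for a polynomial $p$ determined by the answers received so far. The value $v(p)$ does not depend on $h$. The tag depends on $h$ only if $p$ is critical for some $\pi$, and then only on $h(\pi)$.

THEOREM 2. *Let $2\le k\le n-1$. The least worst-case number of comparisons of a deterministic algebraic algorithm solving (SAP) in all ordered semirings is exactly $n!-1$. The same holds for the class of ordered semirings in which every equation $a\oplus x=b$ or $a\otimes x=b$ has at most two solutions.*

Proof. The upper bound is Proposition 1(a). Suppose that for $h\equiv1$ the algorithm stops after at most $n!-2$ comparisons and returns $\pi_0$.

Form a graph on the $n!+1$ vertices $\Pi\cup\{\omega\}$. Associate with a polynomial the vertex $\pi$ if it is critical for $\pi$, and the vertex $\omega$ if it is not admissible. Whenever the algorithm compares two polynomials which both have associated vertices, join those vertices.

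This graph has at least three components. Choose a component $W$ containing neither $\pi_0$ nor $\omega$. Let $h'$ equal $0$ on $W$ and $1$ elsewhere.

Each comparison of $[p]$ with $[p']$ made in the run has the same outcome in $S_{h'}$. This is clear if $v(p)\ne v(p')$ or if neither polynomial is critical. In the remaining case one of them is critical, and by Proposition 2 the other is critical or not admissible. Their vertices then lie in one component, so their tags are equal under both $h$ and $h'$.

The algorithm therefore returns $\pi_0$ in $S_{h'}$ as well. But the optimal permutations there are those in $W$. ∎

The method of [5] solves (SAP) through a sequence of linear problems. To examine all methods of this kind, we give the algorithm an additional instruction. It may form a square matrix, of any order $m$, from elements already computed, and obtain the lexicographically first optimal permutation of its (LAP), for $\oplus$ or for $\otimes$.

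Such a call minimizes over $m!$ expressions. Nevertheless it can test only about $m^2$ values of $h$.

PROPOSITION 4. *Let $(p_{ab})$ be an $m\times m$ matrix over $P$, and let $\circ$ be addition or multiplication. For a permutation $\tau$ of $\{1,\dots,m\}$ put*
$$p_\tau=p_{1\tau(1)}\circ\dots\circ p_{m\tau(m)},$$
*and call $\tau$ tight if it minimizes $v(p_\tau)$. Let $Z$ be the set of those $\pi\in\Pi$ for which some tight $\tau$ has $p_\tau$ critical for $\pi$. Then $|Z|\le m^2+2$.*

Proof. *Multiplication.* Let $p_\tau$ be critical for $\pi$, with row $i$ as in Definition 3. Its factors $p_{a\tau(a)}$ are homogeneous and involve disjoint sets of variables of $x_\pi$. Take a factor which involves a row other than $i$. All monomials of $p_\tau$ have the same number of variables from this factor. By $(*)$, the factor involves all rows other than $i$, so this single entry of the matrix determines $\pi$. Hence $|Z|\le m^2$.

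*Addition.* Give the $m^2$ cells distinct powers of $2$ as auxiliary weights. For each $\pi\in Z$, let $\tau_\pi$ have least auxiliary weight among the tight $\tau$ with $p_\tau$ critical for $\pi$. These permutations are distinct. We claim that any two of them, $\tau_\pi$ and $\tau_\sigma$, differ in exactly one alternating cycle.

Take an alternating cycle of the pair. Let $q$ and $q'$ be the sums of the entries on its $\tau_\pi$-half and its $\tau_\sigma$-half. Switching the cycle changes $v(p_{\tau_\pi})$ by $v(q')-v(q)$, and changes $v(p_{\tau_\sigma})$ by the opposite amount. Both permutations are tight, so $v(q)=v(q')$.

If $q=q'$, switching would change neither polynomial and would lower one of the two auxiliary weights. Thus $q\ne q'$. Since $q\preceq E_\pi$ and $q'\preceq E_\sigma$, Proposition 2 gives $E_\pi-q=E_\sigma-q'$. So $q$ contains every monomial of $E_\pi$ which is not in $E_\sigma$. Such a monomial exists, and its coefficient in $p_{\tau_\pi}$ is at most one. Hence there cannot be two alternating cycles, and the claim is proved.

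The permutations $\tau_\pi$ thus form a clique in the graph of the assignment polytope (for such cliques see [7]). We bound its size by a rank argument modulo $2$, in the manner of [1].

Let $G_{\pi\sigma}$ be the number of cells common to $\tau_\pi$ and $\tau_\sigma$, and let $\varepsilon_\pi\in\{0,1\}$ be the parity of $\tau_\pi$. If $\pi\ne\sigma$ and their cycle passes through $c$ rows, then $G_{\pi\sigma}=m-c$ and $\varepsilon_\pi+\varepsilon_\sigma\equiv c-1 \pmod 2$. Consequently
$$G_{\pi\sigma}+\varepsilon_\pi+(\varepsilon_\sigma+m+1)\equiv\begin{cases}1&\text{if }\pi=\sigma,\\0&\text{if }\pi\ne\sigma\end{cases}\pmod 2 .$$
The matrix $G$ is a Gram matrix of vectors of length $m^2$. Each of the other two terms defines a matrix of rank at most one. So the identity matrix of order $|Z|$ has rank at most $m^2+2$ over the two-element field. ∎

THEOREM 3. *Let $2\le k\le n-1$. Charge $2$ for a comparison and $m^2+2$ for a call to (LAP) of order $m$. Suppose that a randomized algebraic algorithm with such calls solves each instance of (SAP), in every ordered semiring, with probability at least $\gamma$. Then its worst-case total charge is at least $\gamma\,n!-1$. This remains true for the restricted class of semirings in Theorem 2.*

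Proof. Let $T$ bound the charge. Fix the random choices and run the algorithm with $h\equiv1$. Record the following permutations:

- for each comparison, those for which one of the two polynomials is critical;
- for each call to (LAP), those in the set $Z$ of Proposition 4;
- the output.

At most $T+1$ permutations are recorded.

For $\pi\in\Pi$, let $h_\pi$ equal $0$ at $\pi$ and $1$ elsewhere. Passing from $h$ to $h_\pi$ changes only the tags of polynomials critical for $\pi$. The optimal permutations of a linear problem are its tight permutations of least tag. So, if $\pi$ is not recorded, induction along the run shows that all answers remain the same. The output is then wrong, because $\pi$ is the unique optimum in $S_{h_\pi}$.

For uniformly random $\pi$, the success probability in $S_{h_\pi}$ is therefore at most $(T+1)/n!$. Averaging over the algorithm's random choices gives $\gamma\le(T+1)/n!$. ∎

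REMARK. Exhaustive search has charge $2(n!-1)$, so for constant $\gamma$ Theorem 3 is sharp up to a constant factor. The $n^2$ linear problems used in [5] have $n^4$ entries in total. In general ordered semirings, no choice of linear problems, even an adaptive one, improves on exhaustive search by more than a constant factor.

## 5. A fixed semiring

So far the semiring was unknown to the algorithm. We now fix one whose operations are given by explicit programs, and allow arbitrary algorithms. We use the following consequence of the Strong Exponential Time Hypothesis (SETH, cf. [8]): for no $\delta>0$ can satisfiability of CNF formulas $\varphi$ with $N$ variables be decided in time $2^{(1-\delta)N}|\varphi|^{O(1)}$.

THEOREM 4. *For every fixed $k\ge2$ there is an ordered semiring whose elements are represented by words, with $\oplus$, $\otimes$, $\le$ and $F_A(\pi)$ computable in polynomial time, which has the following property. Unless SETH fails, for no $0<\delta<1$ can (SAP) in this semiring be solved in time $(n!)^{1-\delta}L^{O(1)}$, where $L$ is the length of the input.*

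Proof. For a formula $\varphi$ with $N$ variables, let $n>k$ be least such that $n!\ge2^N$. Then $n\le N+k+1$ and $n!=O(n2^N)$. Read the last $N$ binary digits of the lexicographic rank of $\pi\in\Pi$ as a truth assignment. Every truth assignment arises in this way. Put $h_\varphi(\pi)=0$ if it satisfies $\varphi$, and $h_\varphi(\pi)=1$ otherwise.

We carry out section 3 for all formulas at once. Introduce separate variables $x^\varphi_{ij}$ and an indeterminate $z_\varphi$ for each $\varphi$. Order the formulas by length and then alphabetically. Order the ring $\mathbb Q[z]$ of polynomials in all the $z_\varphi$ by the sign of the lexicographically leading coefficient.

In the definition of $R$, replace $\mathbb Q$ by $\mathbb Q[z]$ and $\mathbb Q^n$ by the finitely supported sequences over $\mathbb Q[z]$. Let $v(x^\varphi_{ij})$ be $z_\varphi$ times the right-hand side of (2), with $r$ given by (1) for the value of $n$ belonging to $\varphi$. Call a polynomial admissible or critical if it is so in the variables of a single formula $\varphi$. Use $h_\varphi$ for the tags of the critical polynomials belonging to $\varphi$.

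Property (3) holds as before, and summands and factors of admissible polynomials are admissible. For a nonconstant admissible polynomial, the first coordinate of $v$ is a positive multiple of a positive power of $z_\varphi$. So $v$ determines $\varphi$, and Proposition 2 remains valid. The proof of Proposition 3 is unchanged. We obtain one ordered semiring, with all tags equal to $0$ or $1$.

Represent $[p]$ by any polynomial $p$ defining it, written as a list of monomials with binary coefficients. Write each monomial as a list of variables, with repetitions. Sums and products are then computable in polynomial time. For fixed $k$, the numbers (1) have polynomially many digits and $E_\pi$ has polynomially many monomials. Hence $v(p)$, $t(p)$, comparisons and $F_A(\pi)$ are computable in polynomial time as well.

The matrix with entries $[x^\varphi_{ij}]$ has length polynomial in $|\varphi|$. An optimal permutation for it minimizes $h_\varphi$, and so decides whether $\varphi$ is satisfiable. The running time in the statement would give an algorithm for this task with time $2^{(1-\delta)N}|\varphi|^{O(1)}$. ∎

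**Example**

Let $n=3$ and $k=2$. Property (G) was used only to prove Proposition 2, and here the much smaller vector $r=(2,3,7)$ already suffices. We have $(g_1,g_2,g_3)(r)=(10,9,5)$, so
$$v(x_{1j})=(2;\ u_j/10),\qquad v(x_{2j})=(3;\ u_j/9),\qquad v(x_{3j})=(7;\ u_j/5).$$

The possible values of $f(r)$ in (4) are:

| degree | values |
|---|---|
| 0 | 1 |
| 1 | 2, 3, 5, 7, 9, 10, 12 |
| 2 | 6, 14, 20, 21, 27, 35, 41 |

They are distinct, so $v(p)$ determines $f$. In degree one the nonzero ratios $\rho_i$ are $1/10$, $1/9$ and $1/5$. In degree two they satisfy
$$\rho_1\in\{3/10,\ 7/10,\ 1\},\qquad \rho_2\in\{2/9,\ 7/9,\ 1\},\qquad \rho_3\in\{2/5,\ 3/5,\ 1\}.$$
Thus two rows have the same nonzero ratio only when it equals $1$, which is what Proposition 2 requires. For instance, the value
$$v(x_{11}x_{22}+x_{11}x_{33})=(20;\ 1,\ 2/9,\ 2/5)$$
belongs to no other admissible polynomial. Adding $x_{22}x_{33}$ gives $(41;1,1,1)$, the common value of all six assignments. Their tags can be chosen freely, and five comparisons are necessary to find an optimal one in the worst case.
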